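\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bsi}{{\boldsymbol{i}}}
\newcommand{\Nsub}{{N_{\rm sub}}}
\newcommand{\Nens}{{N_{\rm ens}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Convergence Proof for\\ Nonlinear Ensemble Kalman Inversion with Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Kalman Inversion (EKI) with subsampling fits a model to a large data set while reading one block of data at a time. The main theorem of Hanu, Hesser, Kanschat, Moviglia, Schillings and Stallkamp states that, for nonlinear forward operators with strongly convex potentials, every particle converges in Wasserstein distance to the minimiser of the regularised full-data potential. We give a short, self-contained proof. It follows a single trajectory and uses that the ensemble covariance is a decreasing step size of order $1/t$, so that the effect of the switching can be removed by an integration by parts. The same argument gives almost sure convergence, for every ensemble size and every bounded learning rate.
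\end{abstract}

\section{Introduction}\label{sec:intro}
A single image used to calibrate a mechanical model can supply hundreds of thousands of observations. Ensemble Kalman Inversion (EKI) is attractive for such problems because it needs no derivatives of the model, but it compares every particle with all of the data at all times. Motivated by guide wire navigation, Hanu et al.\ \cite{HHKMSS} let the ensemble see only one block of the data, which is exchanged at random times. Their main result, \cite[Theorem 4.5]{HHKMSS}, says that the particles still find the minimiser of the full regularised problem. We prove this result directly, using Taylor's formula, Gronwall's inequality, integration by parts and a second moment estimate.

\subsection{Literature overview}\label{subsec:literature}
The EKI and its subspace property go back to \cite{ILS}, and its continuous-time analysis to \cite{SS}. Tikhonov regularisation and the resulting ensemble collapse are studied in \cite{CST}. For nonlinear forward operators and full data, Weissmann \cite{W22} derives a convergence rate and introduces the variance inflation used below. Mini-batches were proposed for the EKI in \cite{KS}. The linear case is analysed in \cite{HLS}, building on the switching model of Latz \cite{Latz}.

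The only earlier argument we know for the nonlinear case with subsampling is that of \cite{HHKMSS}; our comments and numbering refer to the arXiv version. It couples two ensembles in order to verify the contraction hypothesis of an abstract Wasserstein convergence theorem from \cite{HLS,Latz}. The verification draws on the full-data convergence theory of \cite{W22} and on a mean-field limit, by which a term containing the difference of the two covariances is treated as negligible for large ensembles.

Several ideas in our proof are borrowed. Lemma~\ref{lem:ensemble} is a version for switching data of estimates in \cite{CST} and \cite[Lemmas 4.3--4.5]{W22}. Passing to the inverse covariance is standard for linear models, see e.g.\ \cite[Lemma 3.3]{W26}, and a logarithmic Lyapunov function is used for global existence in \cite[Theorem 4.1]{W22}. That a Kalman covariance acts as a diminishing step size underlies Bertsekas' analysis of incremental least squares \cite{Bertsekas}. Summation by parts against accumulated noise is classical in stochastic approximation \cite{BMP,KC}, telescoping a monotone preconditioner is familiar from adaptive gradient methods \cite{DHS}, and our last step follows the pattern of Robbins and Siegmund \cite{RS}. We prove everything that we use.

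\subsection{Contributions and outline}\label{subsec:contributions}
Our observation is that the monotonicity of the covariance makes a pathwise argument possible before anything is known about the boundedness of the particles. This leads to the following.
\begin{itemize}
\item A proof of \cite[Theorem 4.5]{HHKMSS} that needs no coupling, contraction estimate, ergodic theory, mean-field limit or prior convergence result for the EKI.
\item A stronger statement from the same proof. Convergence is almost sure, the learning rate need not vanish, the ensemble size is arbitrary, and only the full potential has to be strongly convex.
\end{itemize}
Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:eki} contains the estimates that hold for any order of the data blocks. Section~\ref{sec:subsampling} introduces the random order and proves the theorem, and Section~\ref{sec:conclusion} concludes.

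\subsection{Notation}\label{subsec:notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $x\otimes y=xy^\top$. A positive semidefinite $M\in\R^{d\times d}$ satisfies $\|M\|\le\tr M\le\sqrt d\,\|M\|$. We write $a\lesssim b$ if $a\le Kb$, and $a=\mathcal O(b)$ if $\|a\|\lesssim b$. The constant $K>0$ may depend on the problem, the parameters of the method, the initial ensemble and the switching path under consideration, but never on the time $t$ or on the point at which a function is evaluated. Differential equations hold between switching times, and their solutions are continuous.

\section{Parameter estimation problem}\label{sec:problem}
An unknown $u\in\R^d$ is observed through data blocks $y_i\in\R^{k_i}$ with forward operators $G_i:\R^d\to\R^{k_i}$, where $i\in I:=\{1,\dots,\Nsub\}$ and $\Nsub\ge2$. As in \cite{HHKMSS}, the noise covariances are normalised to the identity. Given an injective matrix $R$ and a vector $z$, the regularised residuals and potentials are
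\begin{equation}\label{eq:potentials}
H_i(u):=\begin{pmatrix}G_i(u)-y_i\\ Ru-z\end{pmatrix},\qquad
\Phi_i(u):=\frac12\|H_i(u)\|^2,\qquad \Phi:=\sum_{i\in I}\Phi_i .
\end{equation}
The potentials $\Phi_i^{\rm reg}$ and $\Phi^{\rm reg}$ of \cite{HHKMSS} correspond to $R=C_0^{-1/2}$ and $z=0$, where $C_0$ is the scaled prior covariance. We allow general $R$ and $z$ so that the form \eqref{eq:potentials} survives restriction to an affine subspace.

\begin{assumption}\label{ass:main}
There are constants $b,L,\mu>0$ such that the following hold.
\begin{enumerate}[(i)]
\item Each $G_i$ is $C^2$, and $\|G_i(u+h)-G_i(u)-DG_i(u)h\|\le b\|h\|^2$ for all $u,h\in\R^d$.
\item Each $\nabla\Phi_i$ is $L$-Lipschitz.
\item The sum $\Phi$ is $\mu$-strongly convex.
\end{enumerate}
\end{assumption}

This is implied by \cite[Assumption 4.1]{HHKMSS}, which asks for strong convexity of every block potential. It does not matter whether that assumption is read with or without the regularisation term, since the latter is a convex quadratic.

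We record some growth bounds. With $w(u):=1+\|u\|$,
\begin{equation}\label{eq:growth}
\|\nabla\Phi_i\|+\|H_i\|+\|DH_i\|\lesssim w,\qquad \|\nabla^2\Phi_i\|\lesssim1,\qquad w^2\lesssim 1+\Phi .
\end{equation}
Indeed, (ii) bounds $\nabla^2\Phi_i$ and $\nabla\Phi_i$ and gives $\|H_i\|^2=2\Phi_i\lesssim w^2$. The estimate in (i) also holds for $H_i$, so $\|DH_i(u)h\|\le\|H_i(u+h)\|+\|H_i(u)\|+b\lesssim w(u)$ for unit vectors $h$. The last bound follows from (iii) and $\Phi\ge0$.

\section{Ensemble Kalman inversion (EKI) with switching data}\label{sec:eki}
A \emph{switching path} is a piecewise constant map $\bsi:[0,\infty)\to I$ with finitely many jumps in each bounded interval. In this section it is fixed and arbitrary. For particles $u^{(j)}\in\R^d$, $j\in J:=\{1,\dots,\Nens\}$, $\Nens\ge2$, we set
\begin{gather*}
m:=\frac1\Nens\sum_{j\in J}u^{(j)},\qquad e^{(j)}:=u^{(j)}-m,\qquad
\overline H:=\frac1\Nens\sum_{j\in J}H_{\bsi(t)}(u^{(j)}),\\
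C:=\frac1{\Nens-1}\sum_{j\in J}e^{(j)}\otimes e^{(j)},\qquad
B:=\frac1{\Nens-1}\sum_{j\in J}e^{(j)}\otimes\big(H_{\bsi(t)}(u^{(j)})-\overline H\big).
\end{gather*}
For an inflation parameter $0\le\rho<1$, the particles solve
\begin{equation}\label{eq:flow}
\dot u^{(j)}=-B\big[(1-\rho)H_{\bsi(t)}(u^{(j)})+\rho\overline H\big],\qquad u^{(j)}(0)=u_0^{(j)}\qquad(j\in J).
\end{equation}
For $R=C_0^{-1/2}$ and $z=0$ we have, in the notation of \cite{HHKMSS},
\[
BH_{\bsi(t)}(u)=\widehat C_t^{uG}\big(G_{\bsi(t)}(u)-y_{\bsi(t)}\big)+\widehat C_t^{u}C_0^{-1}u .
\]
Thus \eqref{eq:flow} is the variance inflated flow \cite[(4.2)]{HHKMSS}, and for $\rho=0$ it is \cite[(4.1)]{HHKMSS}.

Let $\mathcal B$ be the affine hull of the initial ensemble. As in \cite[Theorem 3.5]{HHKMSS}, we denote by $u^*$ the unique minimiser of $\Phi$ on $\mathcal B$. It is the global minimiser if $\Nens>d$ and the particles start in general position.

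For each data block, the vector field in \eqref{eq:flow} is locally Lipschitz. It is also tangent to $\mathcal B^{\Nens}$, since the range of $B$ lies in the span of the $e^{(j)}$. There is therefore a unique maximal solution, and its particles stay in $\mathcal B$. If $\mathcal B$ is a point, they rest at $u^*$. Otherwise we parametrise $\mathcal B$ by $u=m(0)+Qx$, where $Q$ has orthonormal columns. This substitution preserves the form of \eqref{eq:potentials} and \eqref{eq:flow}, as well as Assumption~\ref{ass:main}. Hence there is no loss of generality in assuming
\begin{equation}\label{eq:wlog}
\mathcal B=\R^d,\quad\text{that is,}\quad C(0)\text{ is positive definite.}
\end{equation}

\subsection{Analysis of the ensemble covariance and mean}
All errors will be measured by the spread $v:=\tr C$. Note that $\|C\|\le v$ and $\|e^{(j)}\|^2\lesssim v$.

\begin{lemma}\label{lem:ensemble}
Under Assumption~\ref{ass:main} and \eqref{eq:wlog}, the solution of \eqref{eq:flow} exists for all $t\ge0$ and has the following properties.
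\begin{enumerate}[(i)]
\item $\|\dot C\|+v^2\lesssim-\dot v$ and $v\lesssim(1+t)^{-1}$.
\item $\dot m=-C\nabla\Phi_{\bsi(t)}(m)+\mathcal O\big(v^{3/2}w(m)\big)$. In particular, $\|\dot m\|\lesssim v\,w(m)$.
\item If $m$ is bounded on $[0,\infty)$, then $\lambda_{\min}(C)\gtrsim(1+t)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We abbreviate $H=H_{\bsi(t)}$ and work at first on the maximal interval of existence.

(i) By \eqref{eq:flow}, $\dot m=-B\overline H$ and $\dot e^{(j)}=-(1-\rho)B(H(u^{(j)})-\overline H)$. Therefore
\begin{equation}\label{eq:cov}
\dot C=-2(1-\rho)BB^\top,\qquad\text{and so}\qquad \|\dot C\|\le-\dot v=2(1-\rho)\|B\|^2 .
\end{equation}
The second block of $B$ is $CR^\top$, and $R$ is injective, so $\|B\|\gtrsim\|C\|\gtrsim v$. Hence $\dot v\le-cv^2$ for some $c>0$, which gives $v(t)\le v(0)/(1+cv(0)t)$.

(ii) Write $H(u^{(j)})=H(m)+DH(m)e^{(j)}+r^{(j)}$, where $\|r^{(j)}\|\le b\|e^{(j)}\|^2\lesssim v$. Since the $e^{(j)}$ sum to zero,
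\begin{equation}\label{eq:taylor}
B=C\,DH(m)^\top+\frac1{\Nens-1}\sum_{j\in J}e^{(j)}\otimes r^{(j)},\qquad \overline H=H(m)+\mathcal O(v).
\end{equation}
It follows that
\[
\dot m=-\big(C\,DH(m)^\top+\mathcal O(v^{3/2})\big)\big(H(m)+\mathcal O(v)\big).
\]
Multiplying out and using $DH^\top H=\nabla\Phi_{\bsi(t)}$, \eqref{eq:growth} and $v\le v(0)$ proves (ii). In particular $\|\dot m\|\lesssim1+\|m\|$, while the $e^{(j)}$ are bounded. This excludes blow-up in finite time, so the solution is global.

(iii) As long as $C$ is invertible, set
\[
p:=\tr C^{-1}=\tr\big(C^{-1}CC^{-1}\big)=\frac1{\Nens-1}\sum_{j\in J}\|C^{-1}e^{(j)}\|^2 .
\]
By \eqref{eq:cov}, \eqref{eq:taylor}, the Cauchy--Schwarz inequality and the boundedness of $m$,
\[
\dot p=2(1-\rho)\|C^{-1}B\|^2\lesssim\|DH(m)\|^2+p\sum_{j\in J}\|r^{(j)}\|^2\lesssim1+v^2p .
\]
Since $\int_0^\infty v^2\,\diff t<\infty$, Gronwall's inequality yields $p\lesssim1+t$. Thus $\lambda_{\min}(C)\ge1/p\gtrsim(1+t)^{-1}$, and by continuity $C$ never becomes singular.
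\end{proof}

\section{Subsampling in EKI}\label{sec:subsampling}
We need only one property of the switching, namely that all blocks are used for about the same amount of time.

\begin{definition}
A switching path is \emph{balanced} if there is $\gamma\in(0,1)$ such that
\[
S_i(t):=\int_0^t\Big(\mathbf 1[\bsi(s)=i]-\frac1\Nsub\Big)\diff s=\mathcal O\big((1+t)^\gamma\big)\qquad(i\in I).
\]
\end{definition}

The \emph{index process} of \cite{HHKMSS,HLS,Latz} is the Markov process on $I$ which at time $t$ jumps at rate $1/\eta(t)$ to a uniformly chosen different state. Its transition rate matrix has the entries
\[
A(t)_{kl}=\frac{1-\Nsub\mathbf 1[k=l]}{(\Nsub-1)\eta(t)}\qquad(k,l\in I).
\]
The \emph{learning rate} $\eta:[0,\infty)\to(0,\infty)$ is continuous and bounded above by a constant $\bar\eta$. As the rates are locally bounded, almost every realisation is a switching path. The next lemma is the usual second moment proof of the strong law of large numbers.

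\begin{lemma}\label{lem:balanced}
For every initial distribution, the index process is almost surely balanced, with $\gamma=3/4$.
\end{lemma}

\begin{proof}
Fix $i\in I$. The entries of the vector $\chi:=(\mathbf 1[k=i]-1/\Nsub)_{k\in I}$ sum to zero, so $A(t)\chi=-\lambda(t)\chi$ with $\lambda(t)=\Nsub/((\Nsub-1)\eta(t))\ge1/\bar\eta$. Kolmogorov's forward equation gives, for $s\le t$,
\[
\E\big[\chi_{\bsi(s)}\chi_{\bsi(t)}\big]=\exp\Big(-\int_s^t\lambda(\tau)\,\diff\tau\Big)\E\big[\chi_{\bsi(s)}^2\big]\le \exp\big(-(t-s)/\bar\eta\big).
\]
Integrating in both times, we find $\E[S_i(t)^2]\le2\bar\eta t$. Hence $\sum_{n\ge1}n^{-6}S_i(n^4)^2$ has finite expectation, and $S_i(n^4)=\mathcal O(n^3)$ almost surely. The claim follows because $S_i$ is $1$-Lipschitz and $(n+1)^4-n^4\le15n^3$.
\end{proof}

\subsection{Convergence analysis of EKI with subsampling}
As in \cite{HHKMSS}, let $\diff_{\rm W}$ be the Wasserstein distance for the cost $\min\{1,\|u-u'\|^q\}$, where $q\in(0,1]$. A probability measure has only one coupling with a Dirac measure, so
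\begin{equation}\label{eq:wasserstein}
\diff_{\rm W}\big(\delta(\cdot-u^*),\mathbb P(u^{(j)}(t)\in\cdot\mid u_0,i_0)\big)
=\E\big[\min\{1,\|u^{(j)}(t)-u^*\|^q\}\mid u_0,i_0\big].
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\Nens\ge2$ and $0\le\rho<1$, and let $u_0$ be any initial ensemble. For every balanced switching path, the solution of \eqref{eq:flow} satisfies
\[
\lim_{t\to\infty}u^{(j)}(t)=u^*\qquad(j\in J).
\]
If $\bsi$ is the index process started at any $i_0\in I$, this convergence holds almost surely, and
\[
\lim_{t\to\infty}\diff_{\rm W}\big(\delta(\cdot-u^*),\mathbb P(u^{(j)}(t)\in\cdot\mid u_0,i_0)\big)=0\qquad(j\in J).
\]
\end{theorem}

\begin{proof}
The second statement follows from the first by Lemma~\ref{lem:balanced}, \eqref{eq:wasserstein} and dominated convergence. We therefore fix a balanced path and assume \eqref{eq:wlog}.

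We follow $W:=\log(1+\Phi)\ge0$ along the ensemble mean. The logarithm serves to cancel all powers of $w$: by \eqref{eq:growth},
\begin{equation}\label{eq:W}
\nabla W=\frac{\nabla\Phi}{1+\Phi}=\mathcal O(w^{-1}),\qquad
\nabla^2W=\frac{\nabla^2\Phi}{1+\Phi}-\nabla W\otimes\nabla W=\mathcal O(w^{-2}).
\end{equation}
From now on, all functions on $\R^d$ are evaluated at $m(t)$ unless another argument is shown. Define
\[
f_i(t):=\langle\nabla W,C\nabla\Phi_i\rangle,\qquad
f(t):=\frac1\Nsub\sum_{i\in I}f_i(t)=\frac{\langle\nabla\Phi,C\nabla\Phi\rangle}{\Nsub(1+\Phi)}\ge0 .
\]
These functions are continuous and piecewise $C^1$. Lemma~\ref{lem:ensemble}(ii) and \eqref{eq:W} give
\begin{equation}\label{eq:descent}
\frac{\diff}{\diff t}W(m)=-f_{\bsi(t)}+\mathcal O(v^{3/2})=-f-\sum_{i\in I}\dot S_if_i+\mathcal O\big((1+t)^{-3/2}\big).
\end{equation}

We claim that each switching term $\dot S_if_i$ has a convergent integral. By \eqref{eq:growth}, \eqref{eq:W} and Lemma~\ref{lem:ensemble}(i),(ii), we have $|f_i|\lesssim v$ and
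\begin{align*}
|\dot f_i|&=\big|\langle\nabla^2W\,\dot m,C\nabla\Phi_i\rangle+\langle\nabla W,\dot C\nabla\Phi_i\rangle+\langle\nabla W,C\nabla^2\Phi_i\,\dot m\rangle\big|\\
&\lesssim v^2+\|\dot C\|+v^2\lesssim-\dot v .
\end{align*}
Now integrate by parts:
\[
\int_0^T\dot S_if_i\,\diff t=S_i(T)f_i(T)-\int_0^TS_i\dot f_i\,\diff t .
\]
The boundary term is $\mathcal O((1+T)^{\gamma-1})$ and tends to zero. The last integral converges absolutely as $T\to\infty$, because
\[
\int_0^T(1+t)^\gamma(-\dot v)\,\diff t\le v(0)+\gamma\int_0^\infty(1+t)^{\gamma-1}v\,\diff t<\infty .
\]
This proves the claim.

Integrating \eqref{eq:descent}, we conclude that $W(m(T))+\int_0^Tf\,\diff t$ has a finite limit as $T\to\infty$. Both summands are nonnegative and the second is nondecreasing, so each has a finite limit. In particular $\Phi(m(t))$ converges, and $m$ is bounded by \eqref{eq:growth}. Lemma~\ref{lem:ensemble}(iii) now applies. Together with the strong convexity bound $\|\nabla\Phi\|^2\ge2\mu(\Phi-\Phi(u^*))$, it gives
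\[
\int_0^\infty\frac{\Phi(m(t))-\Phi(u^*)}{1+t}\,\diff t\lesssim\int_0^\infty f\,\diff t<\infty .
\]
Since $(1+t)^{-1}$ is not integrable, the limit of $\Phi(m(t))$ must be $\Phi(u^*)$. Strong convexity then yields $m(t)\to u^*$, and $\|u^{(j)}-m\|^2\lesssim v\to0$ finishes the proof.
\end{proof}

\begin{remark}
With $R=C_0^{-1/2}$ and $z=0$, Theorem~\ref{thm:main} contains \cite[Theorem 4.5]{HHKMSS} for both flows considered there. That theorem assumes in addition $\Nens>d$ and a condition $\alpha>2$ on the exponent of the full-data convergence rate. Its proof also requires $\eta(t)\to0$, through \cite[Theorem 4.4]{HHKMSS}. None of these conditions is used above.
\end{remark}

\begin{remark}
Suppose that the data are processed in sweeps, each of which visits every block once, in any order, for the same fixed time. Then the $S_i$ are bounded. Theorem~\ref{thm:main} thus also covers cyclic and reshuffled subsampling.
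\end{remark}

\section{Conclusions}\label{sec:conclusion}
The convergence of the EKI with subsampling is a deterministic consequence of balanced use of the data. The collapsing covariance already supplies the decreasing step size that averages over the blocks, so the switching does not have to accelerate. Probability enters only through a law of large numbers for the index process. The argument relies on all particles seeing the same block, which is what makes the covariance monotone in \eqref{eq:cov}. It does not address the batch subsampling of \cite{HLS}, in which each particle has its own block.

\begin{thebibliography}{99}
\small

\bibitem{BMP} A.~Benveniste, M.~M\'etivier and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}, Springer, 1990.

\bibitem{Bertsekas} D.~P.~Bertsekas, \emph{Incremental least squares methods and the extended Kalman filter}, SIAM J. Optim., 6 (1996), pp.~807--822.

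\bibitem{CST} N.~K.~Chada, A.~M.~Stuart and X.~T.~Tong, \emph{Tikhonov regularization within ensemble Kalman inversion}, SIAM J. Numer. Anal., 58 (2020), pp.~1263--1294.

\bibitem{DHS} J.~Duchi, E.~Hazan and Y.~Singer, \emph{Adaptive subgradient methods for online learning and stochastic optimization}, J. Mach. Learn. Res., 12 (2011), pp.~2121--2159.

\bibitem{HHKMSS} M.~Hanu, J.~Hesser, G.~Kanschat, J.~Moviglia, C.~Schillings and J.~Stallkamp, \emph{Ensemble Kalman inversion for image guided guide wire navigation in vascular systems}, arXiv:2312.06460 (2023); J. Math. Ind., 14 (2024), article 21.

\bibitem{HLS} M.~Hanu, J.~Latz and C.~Schillings, \emph{Subsampling in ensemble Kalman inversion}, Inverse Problems, 39 (2023), 094002.

\bibitem{ILS} M.~A.~Iglesias, K.~J.~H.~Law and A.~M.~Stuart, \emph{Ensemble Kalman methods for inverse problems}, Inverse Problems, 29 (2013), 045001.

\bibitem{KS} N.~B.~Kovachki and A.~M.~Stuart, \emph{Ensemble Kalman inversion: a derivative-free technique for machine learning tasks}, Inverse Problems, 35 (2019), 095005.

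\bibitem{KC} H.~J.~Kushner and D.~S.~Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.

\bibitem{Latz} J.~Latz, \emph{Analysis of stochastic gradient descent in continuous time}, Stat. Comput., 31 (2021), article 39.

\bibitem{RS} H.~Robbins and D.~Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971, pp.~233--257.

\bibitem{SS} C.~Schillings and A.~M.~Stuart, \emph{Analysis of the ensemble Kalman filter for inverse problems}, SIAM J. Numer. Anal., 55 (2017), pp.~1264--1290.

\bibitem{W22} S.~Weissmann, \emph{Gradient flow structure and convergence analysis of the ensemble Kalman inversion for nonlinear forward models}, Inverse Problems, 38 (2022), 105011. Numbering as in arXiv:2203.17117.

\bibitem{W26} S.~Weissmann, \emph{Ensemble Kalman inversion with non-smooth regularization}, arXiv:2603.21916 (2026).

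\end{thebibliography}

\end{document}
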